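# A short proof of well-posedness for non-convex sweeping processes with a maximal monotone operator

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Adly and Le proved that the inclusion $\dot x\in -Ax-N_{C(t)}(x)$ in a Hilbert space has an absolutely continuous solution under the following hypotheses. The operator $A$ is maximal monotone; the sets $C(t)$ are uniformly prox-regular, move absolutely continuously and lie in the domain of $A$; and the minimal norm operator $A^0$ grows at most linearly on $C(t)$, with square-integrable coefficients. We give a short proof based on one explicit recursion. It needs no Yosida approximation, no earlier existence theorem and no weak compactness in function spaces. Integrable coefficients suffice, and the solution is unique under the same hypotheses.

**KEYWORDS**

Sweeping process; maximal monotone operator; prox-regular set; catching-up algorithm; differential inclusion

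## 1. Introduction

Moreau's sweeping process [1] describes a point dragged by a moving convex subset $C(t)$ of a Hilbert space $H$, according to the law

$$\dot x(t)\in -N_{C(t)}(x(t)),\qquad x(0)=x_0\in C(0).$$

The theory has since been extended to prox-regular sets and to perturbed dynamics (see, e.g. [2,3]). This paper concerns the problem

$$\begin{cases}\dot x(t)\in -Ax(t)-N_{C(t)}(x(t))\quad\text{a.e. } t\in[0,T],\\ x(0)=x_0\in C(0),\end{cases}\tag{1}$$

where $A$ is maximal monotone and the sets $C(t)$ are uniformly prox-regular and move absolutely continuously. The main result of Adly and Le [4, Theorem 3.2] is that (1) has a solution if $C(t)\subset\operatorname{dom}A$ for all $t$ and

$$\|A^0x\|\le\alpha(t)\|x\|+\beta(t)\quad\text{for all }x\in C(t)\text{ and a.e. }t,$$

with $\alpha,\beta\in L^2$. They also prove uniqueness when the sets $C(t)$ lie in the interior of $\operatorname{dom}A$ [4, Theorem 3.3].

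Their existence proof has two layers of approximation. They replace $A$ by its Yosida approximation and solve the resulting problem by the theorem of Edmond and Thibault [3], itself proved by discretization. After a velocity estimate and a Cauchy estimate, they identify the limit through weak compactness in $L^2$, Mazur's lemma and the maximal monotonicity of the operator induced by $A$ on $L^2$.

We keep a Cauchy estimate of the same kind and replace the other ingredients by two observations.

- Since $C(t)\subset\operatorname{dom}A$, there is no need to regularize $A$. One can alternate a projection with an explicit step along $-A^0$. If each projection is taken at a time where a majorant of the data is smallest, one integrable function dominates all the approximate velocities.
- The limit can be identified at one time $t$ after another, by averaging the approximate equation over a short interval $[t,t+\tau]$. This requires only a weakly convergent subsequence of a bounded sequence in $H$.

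The argument works for $\alpha,\beta\in L^1$. A separate lemma gives uniqueness under the existence hypotheses alone.

The method has classical sources. The projection step is Moreau's catching-up algorithm, and measuring time by the variation of the data also goes back to him [1]. Averaging difference quotients is familiar from Filippov's closure argument [5], and testing against the graph of $A$ is Minty's device [6].

The closest schemes we know are those of Garrido and Vilches [7] and of Cao and Saoud [8]. In [7], projections alternate with explicit steps along a selection of nearly minimal norm. The prox-regular result there assumes a Lipschitz moving set and an upper semicontinuous perturbation with non-empty values on all of $H$. In [8], such a scheme is applied to maximal monotone operators, for a fixed convex set in finite dimensions. Neither result covers the theorem of [4].

Section 2 lists the standard facts we use. Section 3 contains the existence and uniqueness theorems with their proofs, and Section 4 concludes.

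## 2. Notations and preliminaries

Throughout, $H$ is a real Hilbert space with closed unit ball $\mathbb B$. We write $d(x,C)$ for the distance from a point to a set, $d_H$ for the Hausdorff distance and $\rightharpoonup$ for weak convergence.

Let $C\subset H$ be closed and $y\in C$. The *proximal normal cone* $N_C(y)$ consists of the vectors $\nu$ for which there is $\sigma\ge0$ with

$$\langle\nu,c-y\rangle\le\sigma\|c-y\|^2\quad\text{for all }c\in C.$$

It is empty by convention if $y\notin C$. If $y$ is a nearest point of $C$ to $u$, then $u-y\in N_C(y)$.

**Definition 1:** Let $r>0$. A closed set $C$ is *$r$-prox-regular* if every $u$ with $d(u,C)<r$ has a unique nearest point $\operatorname{proj}(C,u)$ in $C$, depending continuously on $u$.

**Proposition 2.1 [9,10]:** *Let $C$ be $r$-prox-regular and $y\in C$.*

1. *For all $\nu\in N_C(y)$ and $c\in C$,*
$$\langle\nu,c-y\rangle\le\frac{\|\nu\|}{2r}\|c-y\|^2.\tag{2}$$
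2. *The cone $N_C(y)$ is the Clarke normal cone. In particular it is closed and convex, and if $\langle q,\nu\rangle\le0$ for all $\nu\in N_C(y)$, then $q=\lim_j(c_j-y)/\lambda_j$ for some $c_j\in C$ and $\lambda_j\downarrow0$.*

A set-valued operator $A:H\rightrightarrows H$ is *maximal monotone* when, for all $x,a\in H$,

$$a\in Ax\iff\langle a-z^*,x-z\rangle\ge0\ \text{ for all }(z,z^*)\in\operatorname{gph}A.\tag{3}$$

By (3), each set $Ax$ is closed and convex. For $x\in\operatorname{dom}A$, its element of least norm is denoted by $A^0x$.

**Proposition 2.2 [11, Chapter II]:** *A maximal monotone operator is locally bounded on the interior of its domain.*

Propositions 2.1(2) and 2.2 are used only for uniqueness.

An absolutely continuous map from $[0,T]$ to $H$ is differentiable almost everywhere, with integrable derivative [11, Appendix]. Finally, we use Gronwall's inequality in its simplest form: if $w$ is absolutely continuous and $\dot w\le kw$ a.e., with $k\in L^1$, then $w(t)\le w(0)\exp\int_0^tk$.

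## 3. Existence and uniqueness of solutions

Fix $T,r>0$. The standing assumptions are those of [4].

**Assumption 1:** Every set $C(t)$, $t\in[0,T]$, is non-empty, closed and $r$-prox-regular.

**Assumption 2:** There is a non-decreasing absolutely continuous function $v$ such that $d_H(C(s),C(t))\le v(t)-v(s)$ whenever $0\le s\le t\le T$.

**Assumption 3:** $A:H\rightrightarrows H$ is maximal monotone.

We put $\operatorname{rge}C:=\bigcup_{t\in[0,T]}C(t)$. A *solution* is an absolutely continuous map $x:[0,T]\to H$ satisfying (1).

We first extend (2) to points outside the set. Inequalities of this type are well known (see [2] and [7, Proposition 1]).

**Lemma 3.1:** *Let $C$ be $r$-prox-regular, $y\in C$ and $\nu\in N_C(y)$. Then*

$$\langle\nu,z-y\rangle\le\|\nu\|\Big(\frac{\|z-y\|^2}{2r}+d(z,C)\Big)\quad\text{for all }z\in H.$$

**Proof:** We may assume $\|\nu\|=1$. Put $p=y+r\nu$. Inequality (2) says exactly that $\|c-p\|\ge r$ for all $c\in C$. Hence

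$$d(z,C)\ge r-\|z-p\|\ge\frac{r^2-\|z-p\|^2}{2r}=\langle\nu,z-y\rangle-\frac{\|z-y\|^2}{2r}.\qquad\square$$

Since $L^2([0,T])\subset L^1([0,T])$, the next theorem contains [4, Theorem 3.2].

**Theorem 3.2:** *In addition to Assumptions 1–3, suppose that*

- (i) *$\operatorname{rge}C\subset\operatorname{dom}A$;*
- (ii) *there are $\alpha,\beta\in L^1([0,T];\mathbb R_+)$ such that, for a.e. $t$, one has $\|A^0x\|\le\alpha(t)\|x\|+\beta(t)$ for all $x\in C(t)$.*

*Then problem (1) has a solution for every $x_0\in C(0)$.*

**Proof:** Let $g(t)$ be the least integer not smaller than $\max\{1,\alpha(t),\beta(t),\dot v(t)\}$. On the null set where this is undefined or the bound in (ii) fails, put $g(t)=+\infty$. Then $g$ is integrable, and $G(t):=\int_0^tg$ is continuous and strictly increasing. For all $s,t\in[0,T]$ and $y\in C(t)$,

$$\|A^0y\|\le g(t)(1+\|y\|),\qquad d_H(C(s),C(t))\le|G(s)-G(t)|.\tag{4}$$

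Set $M:=(3+\|x_0\|)e^{2G(T)}$ and $\varepsilon_n:=G(T)/n$. We consider only integers $n$ with $M\varepsilon_n<r$.

**Step 1. Approximate solutions.** Fix $n$ and write $\varepsilon=\varepsilon_n$. Define $0=t_0<\dots<t_n=T$ by $G(t_k)=k\varepsilon$, and put $I_k=[t_k,t_{k+1}]$ and $h_k=t_{k+1}-t_k$. Since $g$ takes values in $\mathbb N\cup\{+\infty\}$, it attains its minimum over $I_k$ at some $s_k$. In particular, $h_kg(s_k)\le\varepsilon$. Starting from $u_0=x_0$, define

$$p_k=\operatorname{proj}(C(s_k),u_k),\qquad u_{k+1}=p_k-h_kA^0p_k\qquad(0\le k<n).\tag{5}$$

We check that the projections exist. Write $R_k=3+\|p_k\|$. Since $d(u_0,C(s_0))\le\varepsilon<r$, the point $p_0$ exists and $R_0\le(1+2\varepsilon)(3+\|x_0\|)$. If $p_k$ exists and $k+1<n$, then (4) gives

$$\|u_{k+1}-p_k\|\le\varepsilon(1+\|p_k\|),\qquad d(u_{k+1},C(s_{k+1}))\le\varepsilon(1+\|p_k\|)+2\varepsilon=\varepsilon R_k.$$

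So, as long as $R_k\le M$, the point $p_{k+1}$ exists and $R_{k+1}\le(1+2\varepsilon)R_k$. By induction, $R_k\le(1+2\varepsilon)^{k+1}(3+\|x_0\|)\le M$ for all $k<n$. Consequently,

$$\|u_k-p_k\|\le M\varepsilon,\qquad\|A^0p_k\|\le Mg(s_k)\le Mg(t)\quad\text{for }t\in I_k.$$

For $t\in[t_k,t_{k+1})$, set

$$y_n(t)=p_k,\qquad a_n(t)=A^0p_k,\qquad\nu_n(t)=\frac{g(t)}{\varepsilon}(u_k-p_k),$$

the last formula being understood almost everywhere. Define

$$x_n(t)=x_0-\int_0^t(a_n+\nu_n)\,ds.$$

By (5), the integral over $I_k$ equals $u_k-u_{k+1}$, so $x_n(t_k)=u_k$. For a.e. $t$ and all $z\in H$, we have

$$a_n(t)\in Ay_n(t),\qquad\|a_n(t)\|\le Mg(t),\qquad\|\nu_n(t)\|\le Mg(t),\tag{6}$$

$$\|x_n(t)-y_n(t)\|\le3M\varepsilon_n,\qquad d(y_n(t),C(t))\le\varepsilon_n,\tag{7}$$

$$\langle\nu_n(t),z-y_n(t)\rangle\le Mg(t)\Big(\frac{\|z-y_n(t)\|^2}{2r}+d(z,C(t))+\varepsilon_n\Big).\tag{8}$$

Indeed, (6) restates the bounds just obtained. For $t\in I_k$, it gives $\|x_n(t)-u_k\|\le2M\varepsilon$, while (4) gives $d_H(C(s_k),C(t))\le\varepsilon$. This proves (7), and (8) follows from Lemma 3.1 because $\nu_n(t)\in N_{C(s_k)}(p_k)$.

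**Step 2. Convergence.** Put $\varphi=\|x_n-x_m\|^2$ and $\delta=\varepsilon_n+\varepsilon_m$. Almost everywhere,

$$\begin{aligned}
\tfrac12\dot\varphi&=\langle a_n-a_m+\nu_n-\nu_m,\,x_m-x_n\rangle\\
&\le\langle a_n-a_m+\nu_n-\nu_m,\,y_m-y_n\rangle+12M^2g\delta\\
&\le Mg\Big(\frac{\|y_n-y_m\|^2}{r}+2\delta\Big)+12M^2g\delta.
\end{aligned}$$

The first inequality uses (6) and (7). The second uses the monotonicity of $A$, together with (8) for $\nu_n$ at $z=y_m$ and for $\nu_m$ at $z=y_n$.

By (7), $\|y_n-y_m\|^2\le2\varphi+18M^2\delta^2$, and $M\delta<2r$. Hence $\dot\varphi\le Lg\,(\varphi+\delta)$ for a constant $L$ depending only on $M$ and $r$. Since $\varphi(0)=0$, Gronwall's inequality applied to $\varphi+\delta$ yields

$$\|x_n-x_m\|_\infty^2\le e^{LG(T)}(\varepsilon_n+\varepsilon_m).\tag{9}$$

Thus $x_n$ converges uniformly to a map $x$ with $x(0)=x_0$. By (6), $\|x(t)-x(s)\|\le2M|G(t)-G(s)|$, so $x$ is absolutely continuous. By (7), $x(t)\in C(t)$ for a.e. $t$, and hence for all $t$ by continuity.

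**Step 3. The limit solves (1).** Almost every $t\in(0,T)$ is a point of differentiability of both $x$ and $G$. Fix such a $t$. Put $\tau_n=\|x_n-x\|_\infty^{1/2}+1/n$, so that $\tau_n\to0$ and $\|x_n-x\|_\infty/\tau_n\to0$. For large $n$, let $\bar a_n$ and $\bar\nu_n$ be the mean values of $a_n$ and $\nu_n$ over $J_n=[t,t+\tau_n]$. Then

$$\bar a_n+\bar\nu_n=\frac{x_n(t)-x_n(t+\tau_n)}{\tau_n}\longrightarrow-\dot x(t).$$

The mean value of $g$ over $J_n$ tends to $\dot G(t)$, so $(\bar a_n)$ is bounded by (6). Along a subsequence, $\bar a_n\rightharpoonup a$ and $\bar\nu_n\rightharpoonup\nu$, where $a+\nu=-\dot x(t)$.

Now let $(z,z^*)\in\operatorname{gph}A$ and $c\in C(t)$, and put

$$\theta_n=3M\varepsilon_n+\|x_n-x\|_\infty+2M\big(G(t+\tau_n)-G(t)\big)\longrightarrow0.$$

For a.e. $s\in J_n$, we have $\|y_n(s)-x(t)\|\le\theta_n$ and $d(c,C(s))+\varepsilon_n\le\theta_n$. Therefore the monotonicity of $A$, (6), (8) and $g\ge1$ give

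$$\begin{aligned}
\langle a_n(s)-z^*,x(t)-z\rangle&\ge-(M+\|z^*\|)\,\theta_n\,g(s),\\
\langle\nu_n(s),c-x(t)\rangle&\le M\Big(\frac{(\|c-x(t)\|+\theta_n)^2}{2r}+2\theta_n\Big)g(s).
\end{aligned}$$

Averaging over $J_n$ and passing to the limit along the subsequence, we obtain

$$\langle a-z^*,x(t)-z\rangle\ge0,\qquad\langle\nu,c-x(t)\rangle\le\frac{M\dot G(t)}{2r}\|c-x(t)\|^2.$$

As $(z,z^*)$ and $c$ are arbitrary, the first inequality gives $a\in Ax(t)$ by (3), and the second gives $\nu\in N_{C(t)}(x(t))$. Hence $-\dot x(t)\in Ax(t)+N_{C(t)}(x(t))$. $\square$

**Remark 1:** The bound (ii) holds only almost everywhere and its coefficients may be unbounded, so it gives no control at prescribed grid points. This is why (5) projects at the times $s_k$. Letting $m\to\infty$ in (9) also gives the error estimate $\|x_n-x\|_\infty=O(n^{-1/2})$.

We turn to uniqueness. Case (a) below is [4, Theorem 3.3]. Case (b) shows that the solution constructed above is the only one.

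**Theorem 3.3:** *Under Assumptions 1–3, problem (1) has at most one solution for a given $x_0\in C(0)$ in each of the following cases:*

- (a) *$\operatorname{rge}C\subset\operatorname{int}(\operatorname{dom}A)$;*
- (b) *conditions (i) and (ii) of Theorem 3.2 hold.*

**Proof:** Let $x_1,x_2$ be two solutions. By continuity, $x_i(t)\in C(t)$ for all $t$. We claim that there is an integrable function $K$ such that, for a.e. $t$ and $i=1,2$, one can write

$$-\dot x_i(t)=a_i+\nu_i,\qquad a_i\in Ax_i(t),\quad\nu_i\in N_{C(t)}(x_i(t)),\quad\|a_i\|\le K(t).$$

In case (a), the two trajectories form a compact subset of $\operatorname{int}(\operatorname{dom}A)$. By Proposition 2.2, $A$ is bounded on this set, so a constant $K$ works. In case (b), apply Lemma 3.4 below with $K(t)=\alpha(t)(1+\max_i\|x_i\|_\infty)+\beta(t)$.

It follows that $\|\nu_i\|\le K(t)+\|\dot x_i(t)\|$. The monotonicity of $A$ and (2) now give

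$$\frac{d}{dt}\|x_1-x_2\|^2\le\frac{2K+\|\dot x_1\|+\|\dot x_2\|}{r}\,\|x_1-x_2\|^2\quad\text{a.e.}$$

The coefficient is integrable, so $x_1=x_2$ by Gronwall's inequality. $\square$

The remaining lemma is needed only for case (b). It is in the spirit of the representation of a maximal monotone operator by limiting values and normal vectors [12, Theorem 12.67].

**Lemma 3.4:** *Let $A$ be maximal monotone, let $C\subset\operatorname{dom}A$ be $r$-prox-regular, and let $x\in C$. If $\|A^0c\|\le K$ for all $c\in C$ in a neighbourhood of $x$, then*

$$Ax+N_C(x)=(Ax\cap K\mathbb B)+N_C(x).$$

**Proof:** Call the right-hand side $D$. It is non-empty, closed and convex, being the sum of a non-empty weakly compact convex set and a closed convex cone. Suppose that $a+\nu\notin D$ for some $a\in Ax$ and $\nu\in N_C(x)$. By separation, there is $q\in H$ with

$$\langle q,a+\nu\rangle>\sup_{w\in D}\langle q,w\rangle.\tag{10}$$

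The supremum is finite, so $\langle q,\cdot\rangle\le0$ on the cone $N_C(x)$. By Proposition 2.1(2), $q=\lim_j(c_j-x)/\lambda_j$ with $c_j\in C$ and $\lambda_j\downarrow0$. In particular, $c_j\to x$.

Along a subsequence, $A^0c_j\rightharpoonup b$ with $\|b\|\le K$. By (3), $b\in Ax$, and hence $b\in D$. Dividing $\langle A^0c_j-a,c_j-x\rangle\ge0$ by $\lambda_j$ and passing to the limit gives $\langle q,a\rangle\le\langle q,b\rangle$. Thus $\langle q,a+\nu\rangle\le\langle q,b\rangle$, which contradicts (10). $\square$

## 4. Conclusion

The existence theorem of Adly and Le follows from the recursion (5), one Gronwall estimate and an average over short time intervals. Under Assumptions 1–3, with the moving set contained in $\operatorname{dom}A$, integrable coefficients in the linear growth bound for $A^0$ suffice for both existence and uniqueness. The further results of [4], on local solutions, regularity and Lyapunov analysis, are not revisited here.
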